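# On a short proof of consistency for depth-based discriminant analysis

Claude

*Autonomous unpublished manuscript*

Ghosh and Chaudhuri (2005) proved that the classifiers built from half-space depth and regression depth are strongly consistent, whatever the two population distributions may be. Their proof rests on an exponential inequality for generalized $U$-statistics and on Vapnik–Chervonenkis theory. This note derives the whole theorem from the strong law of large numbers for the frequency of one fixed event. A slight tilt of a hyperplane can affect only the points in a thin wedge and the points on the hyperplane itself. The wedge has small probability, and the hyperplane has smaller dimension, so a short induction gives uniform convergence. No counting, symmetrization or exponential bound is needed, and the distributions remain arbitrary. The argument also removes the condition on the ratio of the sample sizes and covers stationary ergodic training data.

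*Keywords:* Glivenko–Cantelli theorem; half-space depth; induction on dimension; misclassification rates; regression depth; strong consistency

## 1. Introduction

Ghosh and Chaudhuri (2005) studied two ways of choosing a surface that separates two classes. One maximizes a Mann–Whitney statistic over projections and is tied to half-space depth (Tukey 1975). The other minimizes a weighted training error and is tied to regression depth (Rousseeuw and Hubert 1999). Their main result, Theorem 3.1, says that each method attains the best value of its population criterion in the limit, and that the estimated parameters converge when the criterion is continuous and its optimizer is unique.

The difficulty lies in showing that the sample criteria converge uniformly in the parameter. The original proof writes the $U$-statistic as an average over permutations, bounds its moment generating function, and then invokes the theory of Vapnik and Chervonenkis (1971). Clémençon *et al.* (2008) treat ranking criteria along related lines. Such a proof looks short when the Vapnik–Chervonenkis inequality is quoted. Written out in full, it needs symmetrization by a second sample, a count of the subsets cut out by half-spaces, an exponential tail inequality, and a union bound followed by the Borel–Cantelli lemma (see, for example, Devroye *et al.* 1996, Chapters 12 and 13). Here all of these steps are replaced by one inequality between indicator functions, applied inductively.

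The uniform strong law for half-spaces is itself classical (Wolfowitz 1954, 1960; Ranga Rao 1962). The geometric approach to such laws, through weak convergence or compactness of families of convex sets (Ranga Rao 1962; Elker *et al.* 1979), is the closest earlier work, and the idea of treating mass on lower-dimensional flats separately belongs to that tradition. We need neither of those tools, nor any decomposition of the distribution. Passing to a finite subcover of a parameter space is the method of Wald (1949), and is akin to bracketing (Blum 1955; DeHardt 1971). Burr and Fabrizio (2016) cover the sphere of directions to obtain rates under Lipschitz and tail conditions. Kontorovich and Larsen (2026) localize to wedges in the plane and apply a Vapnik–Chervonenkis bound inside the wedge. Changing one factor of a product measure at a time is also a familiar device (see, for example, Dümbgen 1992, on simplicial depth). We have not compared our induction line by line with the early papers, and we claim no priority for any single device. The contribution is a complete proof of the theorem that needs so little.

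## 2. Description of the classifiers

For $k=1,2$, let $\mathbf z_{k1},\mathbf z_{k2},\ldots$ be independent observations from an arbitrary distribution $F_k$ on $\mathbb R^m$, where $m$ is fixed. They may be the raw measurements or their images under $m$ given measurable functions, so linear and nonlinear surfaces are treated together. The training sample consists of the first $n_k$ observations of class $k$, with empirical distribution $\widehat F_k$. Write $\mathbf n=(n_1,n_2)$ and $N=n_1+n_2$, and regard $\mathbf n$ as a function of $N$.

### 2.1. The half-space depth criterion

The sample and population criteria are

$$U_{\mathbf n}(\boldsymbol\alpha)=\frac1{n_1n_2}\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}I\{\boldsymbol\alpha^{\mathrm T}(\mathbf z_{1i}-\mathbf z_{2j})>0\},\qquad U(\boldsymbol\alpha)=(F_1\times F_2)\{(\mathbf z,\mathbf w):\boldsymbol\alpha^{\mathrm T}(\mathbf z-\mathbf w)>0\}.$$

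Let $\widehat{\boldsymbol\alpha}_H$ be any maximizer of $U_{\mathbf n}$.

### 2.2. The regression depth criterion

With prior probabilities $\pi_1$ and $\pi_2$, the population criterion is

$$\Delta(\boldsymbol\alpha,\beta)=\pi_1F_1\{\mathbf z:\boldsymbol\alpha^{\mathrm T}\mathbf z+\beta<0\}+\pi_2F_2\{\mathbf z:\boldsymbol\alpha^{\mathrm T}\mathbf z+\beta>0\}.$$

The sample criterion $\Delta_{\mathbf n}$ has $\widehat F_k$ in place of $F_k$. Let $(\widehat{\boldsymbol\alpha}_R,\widehat\beta_R)$ be any minimizer of $\Delta_{\mathbf n}$.

Multiplying the parameter by a positive number changes none of these criteria. Following Ghosh and Chaudhuri, we therefore optimize over the spheres $\|\boldsymbol\alpha\|=1$ and $\|(\boldsymbol\alpha,\beta)\|=1$, and uniqueness and continuity refer to these spheres. The sample optimizers exist because $U_{\mathbf n}$ and $\Delta_{\mathbf n}$ take finitely many values.

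## 3. Large-sample properties of the two classifiers

Throughout, 'almost surely' means 'outside an event of probability zero'. The optimizers need not be chosen measurably.

**Theorem 3.1** (Ghosh and Chaudhuri 2005). *Let $n_1\to\infty$ and $n_2\to\infty$ as $N\to\infty$. Then the following hold almost surely.*

(i) *Both $U_{\mathbf n}(\widehat{\boldsymbol\alpha}_H)$ and $U(\widehat{\boldsymbol\alpha}_H)$ tend to $\sup U$.*

(ii) *Both $\Delta_{\mathbf n}(\widehat{\boldsymbol\alpha}_R,\widehat\beta_R)$ and $\Delta(\widehat{\boldsymbol\alpha}_R,\widehat\beta_R)$ tend to $\inf\Delta$.*

(iii) *If $U$ is continuous with a unique maximizer $\boldsymbol\alpha_H^*$, then $\widehat{\boldsymbol\alpha}_H\to\boldsymbol\alpha_H^*$. If $\Delta$ is continuous with a unique minimizer $(\boldsymbol\alpha_R^*,\beta_R^*)$, then $(\widehat{\boldsymbol\alpha}_R,\widehat\beta_R)\to(\boldsymbol\alpha_R^*,\beta_R^*)$.*

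The original statement assumes the stronger condition $n_1/N\to\lambda\in(0,1)$. It also has a maximum and a minimum in (i) and (ii), whereas we do not require the extrema to be attained. In (i) and (ii) the distributions may have atoms or put mass on hyperplanes, and no moments are assumed anywhere.

The proof is in the Appendix. The only property of the data that it uses is

$$\widehat F_k(A)\to F_k(A)\quad\text{almost surely, for each fixed Borel set }A\text{ and }k=1,2.\tag{3.1}$$

In the setting of Section 2, this is the strong law of large numbers for Bernoulli trials. Other sampling schemes therefore come at no extra cost.

**Corollary 3.1.** *Theorem 3.1 remains true in each of the following situations.*

(a) *Each sequence $\mathbf z_{k1},\mathbf z_{k2},\ldots$ is stationary and ergodic with marginal distribution $F_k$, and the dependence between the two sequences is arbitrary.*

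(b) *For every $N$, new random samples of sizes $n_1$ and $n_2$ are drawn from $F_1$ and $F_2$, with arbitrary dependence across $N$, and $n_1/N\to\lambda\in(0,1)$.*

For uniform laws under ergodic sampling over general countable Vapnik–Chervonenkis classes, which take a much longer argument, see Adams and Nobel (2010).

## 4. Concluding remarks

The induction gives no rate of convergence, and the theorem asserts none. A rate does matter for a separate remark of Ghosh and Chaudhuri: (i) and (ii) persist when $m$ grows with $N$, provided that $n_1/N\to\lambda\in(0,1)$ and $\sum_N N^{2m}\mathrm e^{-cN}<\infty$ for all $c>0$. Our induction does not reach that extension, but inequality (A.3) below holds in every dimension and reduces it to a one-sample bound. For the discrepancies $\rho_k$ in (A.3), the Vapnik–Chervonenkis inequality gives

$$\Pr(\rho_k>\epsilon)\leqslant 8(n_k+1)^{m+1}\mathrm e^{-n_k\epsilon^2/32}\leqslant 8N^{2m}\mathrm e^{-n_k\epsilon^2/32}\qquad\text{for every }\epsilon>0$$

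(Devroye *et al.* 1996, Theorem 12.5 and Chapter 13). These bounds are summable in $N$, so $\rho_k\to0$ almost surely, and (A.4) yields the extension. The proof of Theorem 3.1 makes no use of this paragraph.

## Appendix. Proofs

For $\mathbf a\in\mathbb R^p$, put $H_{\mathbf a}=\{\mathbf y\in\mathbb R^p:\mathbf a^{\mathrm T}\mathbf y>0\}$.

**Lemma A.1.** *Let $P$ be a probability measure on $\mathbb R^p$, and let $P_N$ be random probability measures such that $P_N(A)\to P(A)$ almost surely for each fixed Borel set $A$. Then, for each linear subspace $V$ of $\mathbb R^p$,*

$$D_N(V):=\sup_{\mathbf a\in\mathbb R^p}|(P_N-P)(V\cap H_{\mathbf a})|\to0\quad\textit{almost surely.}$$

**Proof.** We use induction on $\dim V$. If $V=\{\mathbf 0\}$, all the sets $V\cap H_{\mathbf a}$ are empty. Otherwise it suffices to take $\mathbf a$ in the unit sphere $S$ of $V$, because orthogonal projection of $\mathbf a$ onto $V$ and positive scaling leave $V\cap H_{\mathbf a}$ unchanged, and $H_{\mathbf 0}$ is empty.

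Fix $\epsilon>0$. For $\mathbf u\in S$, consider the hyperplane and the wedge

$$V_{\mathbf u}=\{\mathbf y\in V:\mathbf u^{\mathrm T}\mathbf y=0\},\qquad W_{\mathbf u}=\{\mathbf y\in V:0<|\mathbf u^{\mathrm T}\mathbf y|\leqslant\delta_{\mathbf u}\|\mathbf y\|\}.$$

The wedge decreases to the empty set as $\delta_{\mathbf u}\downarrow0$, so we can fix $\delta_{\mathbf u}>0$ with $P(W_{\mathbf u})<\epsilon$.

Let $\|\mathbf a-\mathbf u\|<\delta_{\mathbf u}$. Then

$$|I_{V\cap H_{\mathbf a}}-I_{V\cap H_{\mathbf u}}-I_{V_{\mathbf u}\cap H_{\mathbf a}}|\leqslant I_{W_{\mathbf u}}.\tag{A.1}$$

Indeed, on $V_{\mathbf u}$ the second indicator vanishes and the other two cancel, while on $W_{\mathbf u}$ the third vanishes. At any other $\mathbf y\in V$ the third vanishes and the first two cancel, since $|\mathbf a^{\mathrm T}\mathbf y-\mathbf u^{\mathrm T}\mathbf y|\leqslant\delta_{\mathbf u}\|\mathbf y\|<|\mathbf u^{\mathrm T}\mathbf y|$. Outside $V$ every term is zero.

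Integrating (A.1) with respect to $P_N$ and to $P$ gives

$$|(P_N-P)(V\cap H_{\mathbf a})|\leqslant|(P_N-P)(V\cap H_{\mathbf u})|+D_N(V_{\mathbf u})+P_N(W_{\mathbf u})+P(W_{\mathbf u}).\tag{A.2}$$

The right-hand side does not involve $\mathbf a$. Since $\dim V_{\mathbf u}<\dim V$, the induction hypothesis and the assumption on $P_N$ show that it tends almost surely to $2P(W_{\mathbf u})<2\epsilon$. The open balls $\{\mathbf a:\|\mathbf a-\mathbf u\|<\delta_{\mathbf u}\}$ are non-random, and finitely many of them cover the compact set $S$. Hence $\limsup_N D_N(V)\leqslant2\epsilon$ almost surely. Take $\epsilon=1,1/2,1/3,\ldots$ to finish. □

**Proof of Theorem 3.1.** By (3.1), Lemma A.1 applies to the images of $F_k$ and $\widehat F_k$ under $\mathbf z\mapsto(\mathbf z,1)$. With $V=\mathbb R^{m+1}$ it gives, almost surely,

$$\rho_k:=\sup_{\boldsymbol\alpha\in\mathbb R^m,\ \beta\in\mathbb R}\big|(\widehat F_k-F_k)\{\mathbf z:\boldsymbol\alpha^{\mathrm T}\mathbf z+\beta>0\}\big|\to0\qquad(k=1,2).$$

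Fix an outcome for which both limits hold. The rest of the proof is deterministic.

Add and subtract the $(F_1\times\widehat F_2)$-measure of the set defining $U(\boldsymbol\alpha)$. By Fubini's theorem,

$$U_{\mathbf n}(\boldsymbol\alpha)-U(\boldsymbol\alpha)=\int(\widehat F_1-F_1)\{\mathbf z:\boldsymbol\alpha^{\mathrm T}\mathbf z>\boldsymbol\alpha^{\mathrm T}\mathbf w\}\,\widehat F_2(\mathrm d\mathbf w)+\int(\widehat F_2-F_2)\{\mathbf w:\boldsymbol\alpha^{\mathrm T}\mathbf w<\boldsymbol\alpha^{\mathrm T}\mathbf z\}\,F_1(\mathrm d\mathbf z).$$

The two integrands are at most $\rho_1$ and $\rho_2$ in absolute value. Also, $|\Delta_{\mathbf n}-\Delta|\leqslant\pi_1\rho_1+\pi_2\rho_2$ directly from the definitions. Thus

$$\sup|U_{\mathbf n}-U|\leqslant\rho_1+\rho_2,\qquad\sup|\Delta_{\mathbf n}-\Delta|\leqslant\rho_1+\rho_2.\tag{A.3}$$

Let $(G_{\mathbf n},G)$ stand for either $(U_{\mathbf n},U)$ or $(-\Delta_{\mathbf n},-\Delta)$, and let $\widehat{\boldsymbol\theta}$ maximize $G_{\mathbf n}$. Since $G_{\mathbf n}(\widehat{\boldsymbol\theta})=\sup G_{\mathbf n}$, two uses of (A.3) give

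$$|G_{\mathbf n}(\widehat{\boldsymbol\theta})-\sup G|\leqslant\rho_1+\rho_2,\qquad|G(\widehat{\boldsymbol\theta})-\sup G|\leqslant2(\rho_1+\rho_2).\tag{A.4}$$

This proves (i) and (ii).

If $G$ is continuous, (A.4) shows that every limit point of the sequence $\widehat{\boldsymbol\theta}$ maximizes $G$. If the maximizer is unique, the sequence has just one limit point in a compact sphere, and so converges to it. This proves (iii). □

**Proof of Corollary 3.1.** Only (3.1) has to be checked. In case (a), it is Birkhoff's ergodic theorem applied to $I_A$. In case (b), expanding the fourth power gives $\mathrm E\{\widehat F_k(A)-F_k(A)\}^4\leqslant3/n_k^2$, which is summable in $N$. Hence $\sum_N\{\widehat F_k(A)-F_k(A)\}^4$ is almost surely finite, and its terms tend to zero. □
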